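\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{Point Source Identification without Spurious Local Minima\\ Using Vortex Enrichment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting point sources to boundary data is a nonconvex problem, and the error estimates for singularity enriched neural networks cover only global minimizers. We show that the loss has spurious local minima, already for two sources in a disc, and that in the plane they can be removed by attaching a trainable vortex to each trial source. When the regular part is solved exactly, every second-order stationary point of the noise-free loss is then the true source. This holds in simply connected domains for every smooth anisotropic conductivity, any $M$ true and $N\ge M$ trial sources, and any $2(N+M)-1$ sampling points, with no separation condition. Dipoles need no enrichment. For monopoles with flux data and dipoles with voltage data, every initial guess is joined to the truth by a path along which the residual decreases at all boundary points simultaneously, and with full data a continuation algorithm finds $M$ and the sources without an initial guess. For the Poisson equation, the penalized network loss with noisy samples obeys an error bound at its second-order stationary points once $N\ge CM$.\\
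\textbf{Key words:} point source identification, spurious local minima, singularity enrichment, pseudoanalytic function
\end{abstract}

\section{Introduction}

Locating a few concentrated sources from boundary measurements is a basic task in brain imaging and pollution monitoring. We study the following model. Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, simply connected domain with outward normal $\nu$ and positively oriented tangent $\tau$. Let $\kappa\in C^\infty(\overline\Omega)$ be a known symmetric positive definite matrix function. The potential $u$ is generated by monopoles or by dipoles:
\begin{equation}\label{eq:model}
-\nabla\cdot(\kappa\nabla u)=\sum_{i=1}^Mc_i^*\delta_{x_i^*}
\qquad\text{or}\qquad
-\nabla\cdot(\kappa\nabla u)=\sum_{i=1}^Mp_i^*\cdot\nabla\delta_{x_i^*}.
\end{equation}
Here $M\ge1$, the points $x_i^*\in\Omega$ are distinct, and $c_i^*\in\mathbb R$, $p_i^*\in\mathbb R^2$ are nonzero. The source is to be found from the Cauchy data $(f,g)=(u,\kappa\nabla u\cdot\nu)|_{\partial\Omega}$, which we take to be smooth.

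Uniqueness and stability for this problem have been studied at length, also for variable coefficients \cite{EE,QY,RZ}. Less is known about how to compute the source with a guarantee. The algebraic method of El Badia and Ha-Duong \cite{EH} needs constant coefficients and full data. The convex relaxations of \cite{EN,PTTW} are proved to recover a single source. Otherwise one usually minimizes a least-squares misfit over intensities and locations, and local minima are a recognized obstacle in practice \cite{UHS}.

Hu, Jin and Zhou \cite{HJZ} proposed a flexible method of this kind, the singularity enriched neural network (SENN). It combines fundamental solutions with trainable intensities and locations with a network for the regular part. Their error analysis assumes that a global minimizer has been found. Their experiments suggest that much more is true: gradient methods succeed from random initial guesses, with too many trial sources, with partial data and with a variable conductivity. This raises the question whether local optimization can be proved to identify point sources.

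For real intensities the loss does have traps (Example \ref{ex:trap}). We remove them by giving each trial monopole a vortex, that is, by making its intensity complex. Our contributions are as follows. In the first three, the regular part is solved exactly.

First, every second-order stationary point of the noise-free loss is the true source (Theorem \ref{thm:stat}). The conductivity is arbitrary, any number $N\ge M$ of trial sources is allowed, and the sampling points may lie anywhere on the boundary. For $N=M$ one needs only as many samples as there are parameters. For dipoles, this is a theorem about the standard, unmodified least-squares fit.

Second, for monopoles with flux data and dipoles with voltage data, the fitting problem has a hidden convexity. From any initial guess there is a path to the truth along which the residual decreases at every boundary point (Theorem \ref{thm:path}). Thus collisions, large intensities and sources near $\partial\Omega$ create no traps either, and noise of size $\delta$ creates no barrier higher than $2\delta$.

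Third, in the same two settings and with full data, a continuation algorithm with no initial guess stops after exactly $M$ stages at the true source (Theorem \ref{thm:alg}). It does for variable conductivities what the algebraic method does for constant ones.

Fourth, for the Poisson equation we treat the penalized SENN loss itself, with a finite network, noise and sampling. If $N\ge CM$, second-order stationarity can replace global minimality in the error analysis (Theorem \ref{thm:senn}).

Now we place these results in context. For constant $\kappa$, planar source recovery is a rational approximation problem \cite{BBBL,HR}. For a rational target of sufficiently low degree, the $H^2$ criterion with uniform weight on the circle has no spurious critical points \cite{BO,SS}. For real rational functions, the sign-change argument behind Theorem \ref{thm:stat} is classical \cite{Braess,CG}, and so is the monotone path $(P_0+tP_*)/(Q_0+tQ_*)$, which gives Dunham's betweenness property \cite{Dunham}. These arguments rest on the algebra of numerators and denominators. For variable $\kappa$ that algebra is lost, and we know of no earlier result on the loss landscape. We replace it by the similarity principle of Bers and Vekua \cite{Vekua} and by invariance of domain, used as in the theory of varisolvent families \cite{Braess}. Counting zeros of planar elliptic fields is also a known tool \cite{AM}. The idea in Theorem \ref{thm:senn} that surplus poles supply a favorable multiplier is related to the work of Hardt, Ma and Recht \cite{HMR} on linear systems. For the related question in the radial Calder\'on problem, see \cite{APPW}.

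Section \ref{sec:method} describes the method and Section \ref{sec:analysis} analyzes it. Section \ref{sec:ex} contains the counterexample and Section \ref{sec:concl} lists what remains open. Two technical lemmas are proved in the appendix. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The proposed method}\label{sec:method}

We identify $x\in\mathbb R^2$ with $z\in\mathbb C$, and set $k=1$ for monopoles and $k=0$ for dipoles. A \emph{second-order stationary point} is a point with zero gradient and positive semidefinite Hessian. Every local minimizer is one.

\subsection{Vortex enrichment}

For monopoles we replace the trial gradient by a vector field $E$ with
\begin{equation}\label{eq:E}
-\nabla\cdot(\kappa E)=\sum_{j=1}^Nc_j\delta_{x_j},\qquad
\operatorname{curl}E=\sum_{j=1}^Nb_j\delta_{x_j},\qquad \sum_{j=1}^Nb_j=0 .
\end{equation}
The circulations $b_j\in\mathbb R$ are trained together with $c_j$ and $x_j$. One of the two Cauchy data is imposed, and the other, denoted by $y^*$, is compared with a prediction $y_\vartheta$. We consider three models.
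\begin{itemize}
\item[(A)] \emph{Monopoles, flux data.} The parameter is $\vartheta=(c_j,b_j,x_j)_j$. We impose $E\cdot\tau=\partial_\tau f$ and set $y_\vartheta=\kappa E\cdot\nu$, $y^*=g$.
\item[(B)] \emph{Dipoles, voltage data.} The parameter is $\vartheta=(c_0,(p_j,x_j)_j)$. The prediction $y_\vartheta$ is the trace of the potential of these $N$ dipoles with flux $g$ and boundary mean $c_0$, and $y^*=f$.
\item[(C)] \emph{Monopoles, voltage data.} The parameter is $\vartheta=(c_0,(c_j,b_j,x_j)_j)$ with $\sum_{j\ge1}c_j=-\int_{\partial\Omega}g$. We impose $\kappa E\cdot\nu=g$. The prediction $y_\vartheta$ is the primitive of $E\cdot\tau$ along $\partial\Omega$ with mean $c_0$, and $y^*=f$.
\end{itemize}
Concretely, $E=\nabla u_\vartheta+\kappa^{-1}\nabla^\perp\psi$ with $\nabla^\perp=(-\partial_2,\partial_1)$. Here $u_\vartheta$ is the usual potential of the monopoles with the imposed datum, and $\nabla\cdot((\det\kappa)^{-1}\kappa\nabla\psi)=\sum_jb_j\delta_{x_j}$, with a zero Neumann condition in (A) and a zero Dirichlet condition in (C). So the enrichment costs one more scalar solve.

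We call $(c_j,b_j)$ or $p_j$ the $j$th \emph{amplitude}. Let $\Theta_N$ be the set of parameters with distinct locations in $\Omega$. It is an open subset of an affine space of dimension $4N-2k+1$. A parameter is \emph{exact} if $y_\vartheta=y^*$ and its nonzero amplitudes, with their locations, are precisely the true sources. In particular all $b_j$ then vanish.

Let $\mu$ be any finite positive measure on $\partial\Omega$, for instance arc length on a subarc or a sum of Dirac masses at sampling points. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Given data with $\|y^\delta-y^*\|_\mu\le\delta$, the losses are
\[
J^\delta(\vartheta)=\|y_\vartheta-y^\delta\|_\mu^2,\qquad J(\vartheta)=\|y_\vartheta-y^*\|_\mu^2 .
\]

\subsection{Detection of the number of sources}

In models (A) and (B), with $y^*$ known on all of $\partial\Omega$, the following procedure finds $M$ together with the sources. An $n$-source fit may contain multipoles, counted with multiplicity. Precisely, it is an element of the set $\cW_n$ of Section \ref{ssec:fields}.

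\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Set $n=0$ and start from the fit without sources. In (B), let $c_0$ be the mean of $y^*$.
\item Increase $n$ by one and put $m=4n-2k$. Add one source near $\partial\Omega$ so that the residual has at least $m$ sign changes.
\item Pick $m$ zeros of the residual. The $n$-source fits that match $y^*$ at these points form a curve through the current fit. Follow it until the residual vanishes identically or has at least $m+2$ sign changes.
\item In the first case output $n$ and the fit. In the second case return to step 2.
\end{enumerate}
\end{algorithm}

\subsection{Reconstruction via SENN}

For $\kappa=1$ and $\vartheta$ as in (A), the enriched singular part is explicit:
\[
\Phi_\vartheta(z)=-\frac1{2\pi}\sum_{j=1}^N\big(c_j\log|z-z_j|-b_j\arg(z-z_j)\big).
\]
Since $\sum b_j=0$, the sum of the arguments is single valued near $\mathbb C\setminus\Omega$, and we take the branch that vanishes at infinity. With weights $\sigma_d,\sigma_n>0$, the loss of \cite{HJZ} becomes
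\begin{equation}\label{eq:L}
L^\delta(v,\vartheta)=\|\Delta v\|_{L^2(\Omega)}^2+\sigma_d\|v+\Phi_\vartheta-f^\delta\|_{L^2(\partial\Omega)}^2+\sigma_n\|\partial_\nu(v+\Phi_\vartheta)-g^\delta\|_{L^2(\partial\Omega)}^2 ,
\end{equation}
where $f^\delta,g^\delta$ are within $\delta$ of $f,g$ in $L^2(\partial\Omega)$. The original method is the case $b_j=0$. We write $L$ for the loss with exact data, $\vartheta^*$ for the true parameter, and $v^*=u-\Phi_{\vartheta^*}$. The empirical loss $\widehat L^\delta$ replaces the integrals in \eqref{eq:L} by Monte Carlo sums. The function $v$ is a smooth network $v_\theta$ with a linear output layer, and $\mathcal L_\theta$ denotes the linear space obtained by varying that layer.

\section{Landscape analysis}\label{sec:analysis}

\subsection{Reduction to pseudoanalytic functions}\label{ssec:fields}

By isothermal coordinates \cite{Sylvester} and the Riemann mapping theorem, an orientation preserving diffeomorphism of $\overline\Omega$ onto the closed unit disc $\overline\D$ makes $\kappa$ scalar. We transport $E$ as a one-form. This preserves $c_j$ and $b_j$, changes $(p_j,x_j)$ by a diffeomorphism, and multiplies the flux by a positive function, which we absorb into $\mu$. So in Sections \ref{ssec:fields}--\ref{ssec:alg} we take $\Omega=\D$ and $\kappa=s^2$ with $s>0$, and put $\T=\partial\D$. In (A) and (B) we also subtract the source-free solution, so that the imposed datum is zero.

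With $\partial=\frac12(\partial_1-\ii\partial_2)$, define
\[
\begin{array}{llll}
\text{(A)}& w_\vartheta=s(E_1-\ii E_2),& a=-\partial s/s,& zw_\vartheta=y_\vartheta/s\ \text{ on }\T,\\[2pt]
\text{(B)}& w_\vartheta=su_\vartheta+\ii\tilde u_\vartheta/s,& a=\bar\partial s/s,& w_\vartheta=sy_\vartheta\ \text{ on }\T,\\[2pt]
\text{(C)}& w_\vartheta=\ii s(E_1-\ii E_2),& a=\partial s/s,& zw_\vartheta=s\,\partial_\tau y_\vartheta+\ii g/s\ \text{ on }\T.
\end{array}
\]
In (B), $u_\vartheta$ is the trial potential, $\nabla\tilde u_\vartheta=\kappa\nabla^\perp u_\vartheta$ and $\tilde u_\vartheta=0$ on $\T$. This conjugate is single valued because a dipole has no net flux. Direct differentiation gives $\bar\partial w_\vartheta=a\overline{w_\vartheta}$ away from the $z_j$ in each case. We write $w^*$ for the function belonging to the true source.

We use the standard parametrix expansion \cite[Section 17.4]{Hormander}. For a smooth scalar conductivity, the Dirichlet and Neumann Green functions equal $-(2\pi\kappa(x'))^{-1}\log|x-x'|$ plus a remainder whose derivatives of order $l\ge1$ in $(x,x')$ are $O(|x-x'|^{1/2-l})$, locally uniformly in $\Omega$. Hence, near $z_j$,
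\begin{equation}\label{eq:local}
w_\vartheta=\frac{\gamma_j}{z-z_j}+O(|z-z_j|^{-1/2}),\qquad
D_{x_j}w_\vartheta[\dot z_j]=\frac{\gamma_j\dot z_j}{(z-z_j)^2}+O(|z-z_j|^{-3/2}),
\end{equation}
where $\gamma_j\in\mathbb C$ is an invertible real-linear function of the $j$th amplitude. In (A), for example, $\gamma_j=-(c_j/s+\ii sb_j)/2\pi$ with $s=s(z_j)$. The vortices are there to make every complex $\gamma_j$ attainable.

\begin{definition}
A \emph{field} is a function $w\in W^{1,4}_{\rm loc}(\overline\D\setminus Z)$, for some finite set $Z\subset\D$, that solves $\bar\partial w=a\bar w$ off $Z$, grows at most polynomially at $Z$, and has $z^kw$ real on $\T$.
\end{definition}

Fields form a real vector space. In (A) and (B) each $w_\vartheta$ is a field, and the boundary formulas above assign a prediction $y$ to every field. In (C), the differences and the parameter derivatives of the $w_\vartheta$ are fields.

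Let $\mathcal R$ be the space of rational functions $r$ such that $z^kr$ is finite and real on $\T$. The next lemma is a normalized form of the similarity principle \cite{Vekua}. A proof is given in the appendix.

\begin{lemma}\label{lem:sim}
There is a bijection $\cV(r)=\ee^{\phi[r]}r$ from $\mathcal R$ onto the space of fields, where $\phi[r]\in C(\overline\D)$ is real on $\T$ and $|\phi[r]|\le C\|a\|_\infty$. If $r\not\equiv0$, and either $r_n\to r$ or $\cV(r_n)\to\cV(r)$ almost everywhere in $\D$, then $\phi[r_n]\to\phi[r]$ uniformly.
\end{lemma}

The map $\cV$ is not linear. By the poles of $\cV(r)$ we mean those of $r$ in $\D$. Let $\cW_n$ be the set of fields with at most $n$ poles, counted with multiplicity. Let $\cP_n$ be the space of polynomials $P$ of degree at most $2n$ with $z^{-n}P$ real on $\T$. It has real dimension $2n+1$. Let $\cP_n^+$ be the open cone where $z^{-n}P>0$ on $\T$. By the argument principle, its members have exactly $n$ zeros in $\D$. For $Z=(z_1,\dots,z_n)\in\D^n$ put
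\[
Q^Z(z)=\prod_{j=1}^n(z-z_j)(1-\bar z_jz)\in\cP_n^+ .
\]

\begin{lemma}\label{lem:zeros}
For $n\ge k$ we have $\cW_n=\{\cV(P/Q):P\in\cP_{n-k},\ Q\in\cP_n^+\}$. If $w\in\cW_n$ is not zero, then $z^kw|_\T$ is a positive continuous function times a nonzero real trigonometric polynomial of degree at most $n-k$. In particular it has at most $2(n-k)$ zeros.
\end{lemma}

\begin{proof}
Let $w=\cV(r)\in\cW_n$, and let $Z\in\D^n$ include its poles. Then $P=rQ^Z$ is holomorphic on $\overline\D$ and $z^{k-n}P$ is real on $\T$. The Fourier coefficients of $z^{k-n}P$ vanish below $k-n$, hence also above $n-k$. So $P\in\cP_{n-k}$, and $z^kw=\ee^{\phi[r]}(z^{k-n}P)/(z^{-n}Q^Z)$. The converse inclusion is clear.
\end{proof}

\subsection{Stationary points}

\begin{theorem}\label{thm:stat}
Let $N\ge M$, and let the support of $\mu$ contain at least $2(N+M-k)+1$ points. In each of the models {\rm(A)}, {\rm(B)}, {\rm(C)}, every second-order stationary point of $J$ on $\Theta_N$ is exact. So is every point with zero gradient whose amplitudes are all nonzero.
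\end{theorem}

\begin{proof}
Let $e=y_\vartheta-y^*$ and $m=4N-2k$. Since $\nabla J=0$, the $m+1$ partial derivatives of $y_\vartheta$ are orthogonal to $e$ in $L^2(\mu)$.

Suppose that the $j$th amplitude is zero. Then $y_\vartheta$ does not depend on $x_j$, so $\nabla_{x_j}y_\vartheta=0$ and $\nabla^2_{x_j}J=0$. Choose an admissible direction $\alpha$ in the amplitudes that changes the $j$th one. This is possible also in (C), where a zero amplitude forces $N\ge2$. The Hessian is semidefinite and its $x_j$ block is zero, so
\[
0=\partial_\alpha\nabla_{x_j}J=2\int e\,\partial_\alpha\nabla_{x_j}y_\vartheta\,{\rm d}\mu .
\]
For each such $j$ we replace the two functions $\nabla_{x_j}y_\vartheta$ by $\partial_\alpha\nabla_{x_j}y_\vartheta$. We obtain functions $\eta_0,\dots,\eta_m$, all orthogonal to $e$.

Consider a nontrivial linear combination of the $\eta_l$. The same combination of derivatives of $w_\vartheta$ is a field with at most double poles at the $z_j$, so it lies in $\cW_{2N}$. If this field is zero, then by \eqref{eq:local} the coefficients of the location derivatives vanish, and then so do those of the amplitude derivatives. Only the derivative in $c_0$ remains, and the combination is a nonzero constant. If the field is not zero, Lemma \ref{lem:zeros} applies, together with Rolle's theorem on $\T$ in (C). In all cases,
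\begin{equation}\label{eq:cheb}
\text{every nontrivial combination of $\eta_0,\dots,\eta_m$ has at most $m$ zeros on $\T$.}
\end{equation}
So the determinant $\det(\eta_l(\xi_i))$ does not vanish for distinct $\xi_0,\dots,\xi_m$. It has a fixed sign when the points are ordered by their arguments in $[0,2\pi)$.

Suppose that $e$ is not zero $\mu$-almost everywhere. By orthogonality, the origin of $\mathbb R^{m+1}$ lies in the convex hull of the vectors $\operatorname{sgn}e(\xi)\,(\eta_l(\xi))_l$ with $e(\xi)\ne0$. By Carath\'eodory's theorem at most $m+2$ of these vectors suffice, and by \eqref{eq:cheb} no fewer do. By Cramer's rule, the coefficients of a linear relation among the vectors $(\eta_l(\xi))_l$ at $m+2$ ordered points alternate in sign. Thus $e$ alternates at $m+2$ points and has at least $m+2>2(N+M-k)$ zeros. If instead $e=0$ $\mu$-almost everywhere, then $e$ vanishes on the support of $\mu$, and again has more than $2(N+M-k)$ zeros.

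Now $w_\vartheta-w^*\in\cW_{N+M}$. Lemma \ref{lem:zeros}, with Rolle's theorem in (C), gives $w_\vartheta=w^*$ and $e\equiv0$. By \eqref{eq:local}, $\vartheta$ is exact. The Hessian was used only for zero amplitudes, which proves the last assertion.
\end{proof}

Thus the Hessian has a negative eigenvalue at every stationary point that is not exact. By the center-stable manifold theorem, as in \cite{Lee}, the initial values whose gradient flow converges to such a point form a null set. For noisy data we obtain a Lipschitz bound.

\begin{corollary}
In Theorem \ref{thm:stat} let $N=M$, and let $\mathcal K\subset\Theta_M$ be compact. Every second-order stationary point of $J^\delta$ in $\mathcal K$ lies within $C\delta$ of an exact parameter, where $C$ is independent of $\delta$ and $y^\delta$.
\end{corollary}

\begin{proof}
Since $\mathcal K$ is bounded, it suffices to treat small $\delta$. The first and second derivatives of $J^\delta-J$ are $O(\delta)$ on $\mathcal K$. By compactness and Theorem \ref{thm:stat}, the points in question approach the finite set of exact parameters as $\delta\to0$. At an exact parameter the Hessian of $J$ is twice the Gram matrix of the $\eta_l$ in $L^2(\mu)$, which is positive definite by \eqref{eq:cheb}. Nearby, the distance to that parameter is at most $C|\nabla J|\le C\delta$.
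\end{proof}

\subsection{Monotone paths}

Theorem \ref{thm:stat} leaves room for valleys that run out of $\Theta_N$, through collisions, unbounded amplitudes or sources approaching $\partial\Omega$. The next result shows that none of these is a trap.

\begin{theorem}\label{thm:path}
Consider {\rm(A)} or {\rm(B)}. Let $N\ge M$ and $w_0\in\cW_N$, $w_0\ne w^*$. There are fields $w_t\in\cW_N$, $0\le t\le\infty$, with $w_\infty=w^*$, whose predictions satisfy
\begin{equation}\label{eq:mono}
y_t-y^*=\rho_t\,(y_0-y^*)\quad\text{on }\partial\Omega .
\end{equation}
Here $\rho$ is continuous on $[0,\infty]\times\partial\Omega$, and at every boundary point it decreases strictly in $t$ from $1$ to $0$. The poles of $w_t$ are among the entries of a continuous path $Z:[0,\infty]\to\Omega^N$.
\end{theorem}

\begin{proof}
We keep the zeros of $w_0-w^*$ fixed and vary its denominator. Choose distinct points $\zeta_1,\dots,\zeta_N\in\D$ that include the true locations, and put $Q_*=Q^{(\zeta_1,\dots,\zeta_N)}$. Choose $Q_0\in\cP_N^+$ such that $Q_0w_0$ is bounded. Write $w_0-w^*=\cV(r_0)$ and $h=r_0Q_0$. Since $|h|\le C|Q_0w_0-Q_0w^*|$, the poles of $h$ in $\overline\D$ are simple, and they occur only at points $\zeta_i$ with $Q_0(\zeta_i)\ne0$. For $Q\in\cP_N^+$ we have $h/Q\in\mathcal R$. Set
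\[
G_Q=Q\,\ee^{-\phi[h/Q]},\qquad w_Q=w^*+\cV(h/Q)=w^*+\frac h{G_Q}.
\]
Then $w_{Q_0}=w_0$, and $Q\mapsto G_Q$ is continuous into $C(\overline\D)$ by Lemma \ref{lem:sim}.

\emph{Step 1: a comparison identity.} Suppose that $G_Q(\zeta_i)=G_{Q'}(\zeta_i)$ for all $i$. We claim that
\begin{equation}\label{eq:key}
G_{Q'}-G_Q=\lambda\,\ee^{\chi}Q_*,
\end{equation}
where $\lambda\in\mathbb R$, $|\chi|\le C$, $\chi$ is real on $\T$, and $\lambda=0$ only if $Q=Q'$. Indeed,
\[
w_Q-w_{Q'}=\frac{h\,(G_{Q'}-G_Q)}{G_QG_{Q'}}
\]
is a field, so it equals $\cV(r)$ for some $r\in\mathcal R$. Hence $G_{Q'}-G_Q=\ee^\chi\pi$, with
\[
\chi=\phi[r]-\phi[h/Q]-\phi[h/Q'],\qquad \pi=rQQ'/h .
\]
The rational function $\pi$ is therefore bounded on $\overline\D$ and vanishes at every $\zeta_i$. So $\pi/Q_*$ is holomorphic on $\overline\D$. It equals $(r/r_0)\,QQ'/(Q_0Q_*)$, which is real on $\T$, so it is a real constant $\lambda$. If $\lambda=0$, then $\cV(h/Q)=\cV(h/Q')$ and $Q=Q'$.

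\emph{Step 2: the path.} Define
\[
\Psi:\cP_N^+\to\mathbb C^N\times\mathbb R,\qquad \Psi(Q)=\big(G_Q(\zeta_1),\dots,G_Q(\zeta_N),G_Q(1)\big).
\]
This map is continuous, and it is injective by \eqref{eq:key}. Both sides have dimension $2N+1$. By invariance of domain, $\Psi$ is a homeomorphism onto an open set. Let $I$ be the set of $t\ge0$ for which $\Psi(Q_0)+(0,t)=\Psi(Q_t)$ for some $Q_t\in\cP_N^+$, and write $G_t=G_{Q_t}$. The set $I$ contains $0$ and is open in $[0,\infty)$. For $t'<t$ in $I$, evaluate \eqref{eq:key} at $z=1$ to find $\lambda$. This gives
\begin{equation}\label{eq:incr}
c\,(t-t')\le z^{-N}(G_t-G_{t'})\le C(t-t')\quad\text{on }\T .
\end{equation}
Take $t'=0$ and use the uniform bound on $\phi$. Then
\begin{equation}\label{eq:Qt}
c\,(1+t)\le z^{-N}Q_t\le C(1+t)\quad\text{on }\T .
\end{equation}
For bounded $t$, this confines $Q_t$ to a compact subset of $\cP_N^+$. So $I$ is closed, and $I=[0,\infty)$.

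\emph{Step 3: the number of poles.} Put $w_t=w_{Q_t}$. We show that $Q_tw_t=Q_tw^*+\ee^{\phi[h/Q_t]}h$ is bounded, so that $w_t\in\cW_N$. Only the points $\zeta_i$ need checking. If $Q_0(\zeta_i)=0$, then $G_t(\zeta_i)=0$ and so $Q_t(\zeta_i)=0$, and both terms are bounded near $\zeta_i$. If $Q_0(\zeta_i)\ne0$, then $G_t(\zeta_i)=G_0(\zeta_i)\ne0$, and
\[
w_t-w_0=h\,(G_t^{-1}-G_0^{-1})=o(|z-\zeta_i|^{-1}).
\]
So the field $w_t-w_0$ has no pole at $\zeta_i$, and neither has $w_0$.

\emph{Step 4: the limit.} Identity \eqref{eq:mono} holds with $\rho_t=G_0/G_t$, and \eqref{eq:incr} gives the stated properties of $\rho$. By \eqref{eq:key}, $|G_t|\ge ct|Q_*|-C$ on $\overline\D$, so $w_t\to w^*$ away from the $\zeta_i$. By \eqref{eq:Qt}, every limit point of $Q_t/t$ lies in $\cP_N^+$. It vanishes at the $\zeta_i$, because $Q_t(\zeta_i)$ is bounded. So the zeros of $Q_t$ in $\D$ tend to $\zeta_1,\dots,\zeta_N$. A continuous labeling of these zeros gives $Z$.
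\end{proof}

The path does not depend on $\mu$. Hence the constants in the next result do not depend on the conductivity, the sampling points, or the number and separation of the sources.

\begin{corollary}\label{cor:path}
Consider {\rm(A)} or {\rm(B)} with $N\ge M$ and any $\mu$.
\begin{enumerate}
\item[\rm(i)] For every $\vartheta_0\in\Theta_N$ and $\epsilon>0$ there is a continuous path $\vartheta_t$ in $\Theta_N$ from $\vartheta_0$ to an exact parameter such that $J^\delta(\vartheta_t)^{1/2}\le J^\delta(\vartheta_{t'})^{1/2}+2\delta+\epsilon$ whenever $t'\le t$.
\item[\rm(ii)] Let $0<\beta\le\frac12$, $w_0\in\cW_N$ and $\ell=\|y_0-y^\delta\|_\mu$. One can move from $w_0$ within $\cW_N$, with the prediction varying continuously in the ball $\|y-y_0\|_\mu\le\beta\ell$, to a fit with $\|y-y^\delta\|_\mu\le(1-\beta^2/2)\ell+3\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $w_0\ne w^*$.

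(i) Take $Q_0=Q^{Z(0)}$, where $Z(0)$ lists the locations of $\vartheta_0$. By Lemma \ref{lem:zeros}, $w_t=\cV(P_t/Q^{Z(t)})$ with $P_t\in\cP_{N-k}$. By Lemma \ref{lem:sim}, $P_t$ is continuous on $[0,\infty]$, and the prediction of $\cV(P/Q^Z)$ depends continuously on $(P,Z)$. At $P=0$ both facts follow from the bound on $\phi$.

Tuples with a repeated entry have real codimension two. So we can replace $Z(t)$ by a uniformly close path of tuples with distinct entries and the same end points. This changes the predictions by at most $\epsilon/2$ in $L^2(\mu)$. By Lemma \ref{lem:zeros}, a field with at most simple poles at $N$ given points is determined by its values at $2N-2k+1$ points of $\T$. That is also the number of linear parameters in $\vartheta$, and by \eqref{eq:local} they enter $w_\vartheta$ injectively. So the modified fields have the form $w_{\vartheta_t}$ with $\vartheta_t$ continuous. Finally, $\|y_t-y^*\|_\mu$ is nonincreasing and is within $\delta$ of $\|y_t-y^\delta\|_\mu$.

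(ii) Follow the path until it reaches $w^*$ or $\|y_t-y_0\|_\mu=\beta\ell$. In the first case the misfit is at most $\delta$. In the second, $\rho^2+(1-\rho)^2\le1$ gives $\|y_t-y^*\|_\mu^2\le(\ell+\delta)^2-\beta^2\ell^2$. So the misfit is at most $(1-\beta^2)^{1/2}\ell+(1-\beta^2)^{-1/2}\delta+\delta$.
\end{proof}

By (ii), a local search that minimizes exactly over such neighborhoods, however small $\beta$ is, has misfit at most $(1-\beta^2/2)^n\ell+6\delta/\beta^2$ after $n$ steps, from any initial guess.

\subsection{Termination of the continuation algorithm}\label{ssec:alg}

\begin{theorem}\label{thm:alg}
In {\rm(A)} and {\rm(B)}, every step of Algorithm \ref{alg} can be carried out. The algorithm stops at $n=M$ and returns the true source.
\end{theorem}

\begin{proof}
We show by induction that stage $n$ begins with a fit in $\cW_{n-1}$ whose residual $e$ is not identically zero and has at least $m-2$ sign changes. For $n=1$ this is clear: in (A) we have $m-2=0$, and in (B) we have $m-2=2$ and $e$ has mean zero.

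\emph{Insertion.} Choose $\max(m-2,1)$ points where $e$ is nonzero with alternating signs. Add a neighbor of one of them, so close that $e$ keeps its sign on the arc between the two, and let $\xi$ lie inside that arc. With $\zeta=(1-\epsilon)\xi$, put $r=\epsilon z^{1-k}/((z-\zeta)(1-\bar\zeta z))$. On $\T$ we have $z^kr=\epsilon|z-\zeta|^{-2}$. This equals $1/\epsilon$ at $\xi$ and is $O(\epsilon)$ at the chosen points. For small $\epsilon$, adding $\cV(r)$ or $-\cV(r)$ gives a fit with exactly $n$ poles and at least $m$ sign changes.

\emph{The curve.} Let $\xi_1,\dots,\xi_m$ be the zeros picked in step 3, and let $\xi_0$ be another point of $\T$. Fields with exactly $n$ poles correspond bijectively to pairs $(P,Q)\in\cP_{n-k}\times\cP_n^+$ with $Q(1)=1$ and no common zero in $\D$. These pairs form an open set of dimension $m+1$. The map $(P,Q)\mapsto(y(\xi_0),\dots,y(\xi_m))$ is continuous, and it is injective by Lemma \ref{lem:zeros} applied in $\cW_{2n}$. By invariance of domain, the fields with exactly $n$ poles that match $y^*$ at $\xi_1,\dots,\xi_m$ are parametrized continuously by $t=y(\xi_0)$ in an open subset of $\mathbb R$. Let $(t_-,t_+)$ be the component containing the starting value $t_0$.

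Let $\Sigma$ be a real trigonometric polynomial of degree $m/2$ with zeros $\xi_1,\dots,\xi_m$ and $\Sigma(\xi_0)>0$. By Lemma \ref{lem:zeros}, $d_t=(y_t-y^*)/\Sigma$ is continuous on $\T$. By the same lemma, for $t>t'$ the difference $y_t-y_{t'}$ is $\Sigma$ times a positive continuous function. So $d_t$ increases strictly with $t$ at every point of $\T$.

\emph{The curve does not end prematurely.} We claim that $\max d_t\to\infty$ as $t\uparrow t_+$. Otherwise $y_t$ is bounded for $t_0\le t<t_+$, and $t_+<\infty$. Rescale the pairs so that $\max_\T|Q_t|=1$. Since $|P_t|\le C|Q_t|$ on $\T$, a subsequence converges to a pair $(P,Q)$ with $Q\not\equiv0$ and $|P|\le C|Q|$ on $\T$. Thus $P/Q\in\mathcal R$, and $\hat w=\cV(P/Q)$ has at most $n$ poles by Hurwitz's theorem. By Lemma \ref{lem:sim}, its prediction $\hat y$ is the limit of $y_t$ away from the zeros of $Q$. Hence $(\hat y-y_{t_0})\Sigma\ge0$ and $\hat y\not\equiv y_{t_0}$. Since $\Sigma$ changes sign at its zeros, $\hat y=y_{t_0}$ at $\xi_1,\dots,\xi_m$.

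By Lemma \ref{lem:zeros}, these $m$ zeros force $\hat w$ to have exactly $n$ poles. So $Q$ has $n$ zeros in $\D$. Since $Q(z)=z^{2n}\overline{Q(1/\bar z)}$, it has none on $\T$. Therefore $\hat y(\xi_0)=t_+$, and $t_+$ belongs to the open parameter set, a contradiction. In the same way, $\min d_t\to-\infty$ as $t\downarrow t_-$.

\emph{Stopping.} The sets $\{t:\max d_t>0\}$ and $\{t:\min d_t<0\}$ are open and nonempty. If they do not cover $(t_-,t_+)$, then $d_t\equiv0$ for some $t$. If they do, they overlap in an interval. By strict monotonicity, all but finitely many $t$ in it have $d_t(\xi_l)\ne0$ for $l=1,\dots,m$. For such $t$ the residual $\Sigma d_t$ has at least $m+2$ sign changes. So step 3 ends, and the induction is complete. If $d_{t_0}$ has one sign, that sign shows in which direction to move.

For $n<M$ the residual cannot vanish identically, because $w^*\notin\cW_n$. For $n=M$ it cannot have $m+2$ sign changes, by Lemma \ref{lem:zeros}. So the algorithm stops at $n=M$ with the field $w^*$.
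\end{proof}

\subsection{Stationary points of the empirical network loss}

We return to the original domain, with $\kappa=1$ and the penalized loss \eqref{eq:L}. The error splitting in \cite[Lemma 3.1]{HJZ} uses global minimality to compare the empirical loss with its value at the true sources. We prove such a comparison at stationary points. It holds for arbitrary sampling points and arbitrary noise.

\begin{theorem}\label{thm:senn}
Let $K\subset\Omega$ be a compact set containing the true monopoles. There is $C_0=C_0(\Omega,K,\sigma_d,\sigma_n)\ge1$ with the following property. Let $N\ge C_0M$, and let $\vartheta\in\Theta_N$ have its locations in $K$. Suppose that the gradient of $\widehat L^\delta$ in the output layer vanishes at $(v_\theta,\vartheta)$, and that $\vartheta$ is a second-order stationary point of $\widehat L^\delta(v_\theta,\cdot)$. Then for every $v\in\mathcal L_\theta$,
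\begin{equation}\label{eq:oracle}
\widehat L^\delta(v_\theta,\vartheta)^{1/2}\le\widehat L^\delta(v,\vartheta^*)^{1/2}+\ee^{-N/C_0}L(v_\theta,\vartheta)^{1/2}.
\end{equation}
If $|\widehat L^\delta-L^\delta|\le\mathcal E_{stat}$ at $(v_\theta,\vartheta)$ and at $(v,\vartheta^*)$, then
\begin{equation}\label{eq:split}
L(v_\theta,\vartheta)\le C(\Omega,\sigma_d,\sigma_n)\big(\mathcal E_{stat}+\|v-v^*\|_{H^2(\Omega)}^2+\delta^2\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $R=\sum_j(c_j+\ii b_j)/(z-z_j)=-4\pi\partial\Phi_\vartheta$, define $R^*$ likewise, and let $D=R^*-R$. Write $\|\cdot\|$ for the maximum norm on $\partial\Omega$. Let $\mathcal T$ be the real space of rational functions that vanish at infinity, have poles only at the $z_j$, of order at most two, and have a real sum of residues. Each $\widetilde R\in\mathcal T$ has a unique real potential $\widetilde\Phi$ near $\mathbb C\setminus\Omega$ with $-4\pi\partial\widetilde\Phi=\widetilde R$ and $\widetilde\Phi=\text{const}\cdot\log|z|+o(1)$ at infinity.

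The empirical loss is a convex quadratic function of $(v,\widetilde R)\in\mathcal L_\theta\times\mathcal T$. As in the first two paragraphs of the proof of Theorem \ref{thm:stat}, the hypotheses imply that its derivative at $(v_\theta,R)$ vanishes on this whole space. So $(v_\theta,R)$ minimizes it there. It remains to find $\widetilde R\in\mathcal T$ that is much closer to $R^*$ than $R$ is.

Let $\omega:\Omega\to\D$ be conformal, with $|\omega|\le r_0<1$ on $K$, and put $r_1=(1+r_0)/2$. Let $B$ be the Blaschke product with zeros $\omega(z_j)$. Then $|B|\le\ee^{-cN}$ on $|\zeta|\le r_1$, while $|B|=1$ and $|B'|\le CN$ on $\T$. With $q(\zeta)=\prod_{i}(\zeta-\omega(z_i^*))$, Hermite's formula
\[
\Pi(\zeta)=\frac1{2\pi\ii}\oint_{|\xi|=r_1}\frac{q(\xi)-q(\zeta)}{q(\xi)(\xi-\zeta)}B(\xi)\,{\rm d}\xi
\]
gives the polynomial that interpolates $B$ at the zeros of $q$. It also shows that $\|\Pi\|_{C^1(\T)}\le C^M\ee^{-cN}$. The function $\Lambda=(\Pi/B)\circ\omega$ has at most simple poles at the $z_j$, and it equals $1$ at each true location that is not among the $z_j$. Hence
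\[
R^*-\Lambda D=(1-\Lambda)R^*+\Lambda R
\]
has poles in $\Omega$ only at the $z_j$, of order at most two.

Let $H$ be the sum of the principal parts of $\Lambda D$ in $\Omega$. Outside $\overline\Omega$ it is the Cauchy integral of $\Lambda D$ over $\partial\Omega$. By the Plemelj--Privalov theorem and Lemma \ref{lem:D},
\[
\|H\|\le C\|\Lambda D\|_{C^1(\partial\Omega)}\le C^MN^3\ee^{-cN}L(v_\theta,\vartheta)^{1/2}.
\]
The sum $h_0$ of the residues of $H$ satisfies $|h_0|\le C\|H\|$. So $\widetilde R=R^*-H+h_0/(z-z_1)$ lies in $\mathcal T$, and $\|\widetilde R-R^*\|\le C\|H\|$. The function $\widetilde\Phi-\Phi_{\vartheta^*}$ is harmonic outside $\Omega$ and vanishes at infinity, so it has a zero on $\partial\Omega$. Its values and its gradient on $\partial\Omega$ are therefore at most $C\|H\|$.

Comparing $(v_\theta,R)$ with $(v,\widetilde R)$ now gives \eqref{eq:oracle}, because $C^MN^3\ee^{-cN}\le\ee^{-N/C_0}$ when $C_0$ is large and $N\ge C_0M$. Estimate \eqref{eq:split} follows from \eqref{eq:oracle} and the bounds $\ee^{-N/C_0}\le\ee^{-1}$, $|L^{1/2}-(L^\delta)^{1/2}|\le C\delta$ and $L(v,\vartheta^*)\le C\|v-v^*\|^2_{H^2(\Omega)}$.
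\end{proof}

As in \cite{EE,HJZ}, integrate $D\prod_j(z-z_j)\prod_{l\ne i}(z-z_l^*)$ over $\partial\Omega$. With Lemma \ref{lem:D}, this shows that each true source lies within $CL(v_\theta,\vartheta)^{1/(2N)}$ of a trial source, where $C$ also depends on $N$ and on the true source. Note that the approximation error in \eqref{eq:split} refers to the span of the current hidden features. We make no claim about how well the hidden layers are trained.

\section{Examples and discussions}\label{sec:ex}

The first example shows that the vortices cannot be omitted from Theorems \ref{thm:stat} and \ref{thm:path}, and that the original SENN loss has traps.

\begin{example}\label{ex:trap}
Let $\Omega=\D$, $\kappa=1$, $N=M=2$, and let the source be $-\frac13\delta_{2\ii\epsilon}+\frac43\delta_{\ii\epsilon/2}$. Fix $b_1=b_2=0$. Let $\mathcal J$ be either the loss $J$ of model {\rm(A)} with $\mu$ equal to arc length, or $\inf_{v\in H^2(\Omega)}L(v,\cdot)$. For small $\epsilon>0$, $\mathcal J$ has a local minimizer with positive value, whose intensities tend to $\frac12$ and whose locations are $\pm\epsilon+o(\epsilon)$.
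\end{example}

\begin{proof}
Write $z_j=\epsilon\zeta_j$ and $\mathfrak m_n=c_1\zeta_1^n+c_2\zeta_2^n$. Both losses decouple over angular Fourier modes, so
\[
\mathcal J=\sum_{n\ge0}\lambda_n\epsilon^{2n}|\mathfrak m_n-\mathfrak m_n^*|^2,\qquad 0<\lambda_n\le C,
\]
with $\lambda_n$ independent of $\epsilon$. For $J$ this is Parseval's identity for the Poisson kernel. For the second loss, the choice $v=v^*$ gives $\lambda_n\le C$, and Green's formula with $z^n$ gives $\lambda_n>0$. The true moments are $(\mathfrak m_0^*,\dots,\mathfrak m_3^*)=(1,0,1,\frac52\ii)$. The point $p_0$ given by $c_1=c_2=\frac12$, $\zeta_1=1$, $\zeta_2=-1$ has moments $(1,0,1,0)$.

Let $p_\epsilon$ minimize $\mathcal J$ over a small fixed closed ball about $p_0$ in the variables $(c,\zeta)$. Since $\epsilon^{-6}\mathcal J(p_0)\to\frac{25}4\lambda_3$, any limit point of $p_\epsilon$ has $(\mathfrak m_0,\mathfrak m_1,\mathfrak m_2)=(1,0,1)$ and $|\mathfrak m_3-\frac52\ii|\le\frac52$. The three equalities give $\zeta_2=-c_1\zeta_1/c_2$ and $\zeta_1^2=c_2/c_1>0$. So the $\zeta_j$ are real, and so is $\mathfrak m_3=\zeta_1+\zeta_2$. The inequality then forces $\mathfrak m_3=0$, and the limit point is $p_0$. Thus $p_\epsilon$ is interior for small $\epsilon$, and $\epsilon^{-6}\mathcal J(p_\epsilon)\to\frac{25}4\lambda_3>0$.
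\end{proof}

The second example concerns the number of samples.

\begin{example}
Let $N=M$, and let $\mu$ be supported on at most $4M-2k$ points. By \eqref{eq:cheb}, the map from $\vartheta$ to the sampled values is a submersion at $\vartheta^*$. Since $\dim\Theta_M=4M-2k+1$, the loss $J$ vanishes on a curve through $\vartheta^*$. So the number of samples in Theorem \ref{thm:stat} cannot be reduced.
\end{example}

The results for model (A) also cover an operator $-\nabla\cdot\kappa\nabla+q$ that has a smooth positive solution $u_0$ on $\overline\Omega$, such as the Helmholtz operator below the first Dirichlet eigenvalue. Indeed, $u/u_0$ solves \eqref{eq:model} with conductivity $u_0^2\kappa$ and intensities $c_i^*u_0(x_i^*)$.

\section{Conclusions}\label{sec:concl}

In a simply connected planar domain, the spurious minima of point source fitting come from requiring the intensities to be real. With complex intensities, and for dipoles as they stand, the trial family keeps the zero counting and betweenness properties of rational functions for every smooth conductivity. These properties exclude spurious minima for arbitrarily placed samples and give a reconstruction method that needs no initial guess.

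Several questions remain open. First, the proofs are planar, and we have no analogue in three dimensions. Second, Corollary \ref{cor:path} concerns paths and an idealized local search. We have not shown that plain gradient descent stays in a compact subset of $\Theta_N$, nor have we bounded the cost of Algorithm \ref{alg} or its sensitivity to noise. Last, we do not know whether Theorem \ref{thm:path} holds in model (C), or whether many trial sources with real intensities can take the place of the vortices.

\appendix
\section{Technical estimates}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
For $F\in L^4(\D)$ let $TF(z)=\pi^{-1}\int_\D F(\zeta)(z-\zeta)^{-1}{\rm d}A(\zeta)$, and put $SF(z)=TF(z)+\overline{TF(1/\bar z)}$. By the Calder\'on--Zygmund theorem, $S$ is bounded from $L^4(\D)$ to $W^{1,4}(\D)$, which embeds compactly in $C(\overline\D)$. Moreover $\bar\partial SF=F$ in $\D$, and $SF$ is real with mean zero on $\T$. Set $\phi[0]=0$. Below, a quotient is taken to be zero where its denominator vanishes.

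Let $w\not\equiv0$ be a field, and put $\phi=S(a\bar w/w)$. Then $r=\ee^{-\phi}w$ is holomorphic off a finite set and grows at most polynomially there. Also $z^kr$ is continuous up to $\T$ and real on it. By reflection, $r\in\mathcal R$. Furthermore,
\begin{equation}\label{eq:fix}
\phi=S\big(a\,(\bar r/r)\,\ee^{\bar\phi-\phi}\big).
\end{equation}

Conversely, let $r\in\mathcal R$, $r\not\equiv0$. The right side of \eqref{eq:fix} is a continuous map of $\phi\in C(\overline\D)$. Its range lies in a compact set that does not depend on $r$, because the argument of $S$ has modulus $|a|$. Schauder's theorem gives a solution. It satisfies $|\phi|\le C\|a\|_\infty$, and $\ee^\phi r$ is a field. The difference $\varphi$ of two solutions satisfies $|\bar\partial\varphi|\le2|a||\varphi|$. So $\varphi\exp(-S(\bar\partial\varphi/\varphi))$ is holomorphic and real on $\T$, hence constant. The constant is zero because $\varphi$ has mean zero on $\T$. Thus \eqref{eq:fix} has a unique solution $\phi[r]$, and the two constructions are inverse to each other.

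If $r_n\to r\not\equiv0$ almost everywhere, then by dominated convergence every limit point of the precompact sequence $\phi[r_n]$ solves \eqref{eq:fix}. So $\phi[r_n]\to\phi[r]$. If instead the fields converge almost everywhere to a nonzero field, use the formula $\phi=S(a\bar w/w)$.
\end{proof}

\begin{lemma}\label{lem:D}
With the notation of the proof of Theorem \ref{thm:senn}, there is $C=C(\Omega,K,\sigma_d,\sigma_n)$ such that $\|D'\|\le CN\|D\|$ and $\|D\|\le CN^2L(v_\theta,\vartheta)^{1/2}$.
\end{lemma}

\begin{proof}
The function $D$ vanishes at infinity and has at most $2N$ poles, all in $K$. Let $B_D$ be the Blaschke product whose zeros are their images under $\omega$. By the maximum principle, $|D|\le\|D\|$ outside $\Omega$ and $|D|\,|B_D\circ\omega|\le\|D\|$ inside. Within distance $c/N$ of $\partial\Omega$ we have $|B_D\circ\omega|\ge\frac12$. Cauchy's estimate gives $|D'|\le CN\|D\|$ on $\mathbb C\setminus\Omega$.

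Let $\Phi=\Phi_{\vartheta^*}-\Phi_\vartheta$ and $U=v_\theta-v^*-\Phi$. The Cauchy data of $U$ are the boundary residuals in $L(v_\theta,\vartheta)$. For $x\notin\overline\Omega$ put $\Gamma_x=-\frac1{2\pi}\log|x-\cdot|$. Apply Green's formula to $v_\theta-v^*$ inside $\Omega$ and to $\Phi$ outside. There is no contribution from infinity, since $\Phi$ is a multiple of $\log|z|$ up to $O(|z|^{-1})$. We obtain
\[
\Phi(x)=\int_{\partial\Omega}(\Gamma_x\partial_\nu U-U\partial_\nu\Gamma_x)-\int_\Omega\Gamma_x\Delta v_\theta .
\]
Since $|D|=2\pi|\nabla\Phi|$, differentiation gives $|D(\xi+t\nu)|\le Ct^{-2}L(v_\theta,\vartheta)^{1/2}$ for $\xi\in\partial\Omega$ and small $t>0$. Hence $\|D\|\le Ct^{-2}L(v_\theta,\vartheta)^{1/2}+CtN\|D\|$. Now take $t=c/N$ with $c$ small.
\end{proof}

\end{document}
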